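# The last-iterate rate of a projection and contraction method for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In He's projection and contraction method for monotone linear variational inequalities, the smallest of the first $k$ residuals is $O(k^{-1/2})$. We study the $k$-th residual itself, in the worst case over all dimensions and all solvable problems whose matrix has norm at most $L$. For every relaxation factor $\gamma\in(0,2)$ it is bounded by a negative power of $k$. For fixed $\gamma$ and $L\to\infty$, the best exponent is asymptotic to $\ln(2/\gamma)/(4\ln L)$. The lower bound comes from linear complementarity problems with skew-symmetric matrices, whose dimension grows with $k$.

*Keywords:* Linear variational inequality; Linear complementarity problem; Projection and contraction; Last iterate

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, let $M$ be positive semidefinite, with no symmetry assumed, and let $q\in\mathbb R^n$. The problem is to find $u$ with

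$$\text{(LVI)}\qquad u\in\Omega,\qquad (v-u)^{\mathrm T}(Mu+q)\ge0\quad\text{for all }v\in\Omega .$$

For $\Omega=\mathbb R^n_+$ this is the linear complementarity problem (LCP). The solution set $\Omega^*$ is always assumed to be nonempty.

He [5] solved (LVI) by an iteration whose step length maximizes the guaranteed decrease of the distance to each solution. The idea was developed in [6, 10], and a similar step is used for split feasibility in [7]. The distance decreases at every step, but the residual need not. The inequality in [5] therefore gives the rate $k^{-1/2}$ only for the best of the first $k$ residuals. Complexity bounds for methods of this type are studied in [2].

The rate $k^{-1/2}$ does hold for the last iterate of the Douglas–Rachford, extragradient and optimistic gradient methods [1, 3, 4]. The adaptive extragradient methods of [9] obtain last-iterate guarantees by respecting local Lipschitz bounds, which He's step does not do. The closest negative result known to us concerns nonsmooth minimization, where the last iterate of Polyak's step has the rate $k^{-1/4}$ [14].

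Our question is how large the residual of He's method can be at iteration $k$ itself. We prove a dimension-free polynomial bound for all $\gamma\in(0,2)$ and all $\|M\|\le L$. We also show that, for fixed $\gamma$ and $L\to\infty$, the best exponent is

$$(1+o(1))\,\frac{\ln(2/\gamma)}{4\ln L},$$

and that this remains true for skew-symmetric LCPs. Thus the norm of the matrix enters the exponent of the rate and can make it arbitrarily small. We know of no earlier bound of either kind for this method.

## 2. The method

Following [5], put

$$e(u)=u-P_\Omega[u-(Mu+q)],\qquad d(u)=(I+M^{\mathrm T})e(u).$$

The zeros of the residual $e$ are the solutions of (LVI).

**PC Algorithm** [5, Sections 2 and 4]. Fix $\gamma\in(0,2)$ and $u^0\in\mathbb R^n$. With $e^k=e(u^k)$ and $d^k=d(u^k)$, set

$$u^{k+1}=u^k-\tau_kd^k,\qquad \tau_k=\gamma\,\|e^k\|^2/\|d^k\|^2. \tag{1}$$

If $e^k=0$, we put $\tau_k=\gamma$ and the sequence stays constant.

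Let $\|M\|\le L$ and $\Lambda=1+L$. Then

$$\|w\|\le\|(I+M^{\mathrm T})w\|\le\Lambda\|w\|\quad\text{for all }w,\qquad \gamma/\Lambda^2\le\tau_k<2. \tag{2}$$

The quantity to be estimated is

$$\mathcal R_k(\gamma,L)=\sup\frac{\|e(u^k)\|}{\operatorname{dist}(u^0,\Omega^*)} ,$$

where the supremum is over all $n$, all solvable problems (LVI) with $\|M\|\le L$, and all $u^0\notin\Omega^*$.

## 3. Convergence

We begin with the two-point form of the basic inequality of [5].

**Theorem 1.** *For all $u,v\in\mathbb R^n$,*

$$(u-v)^{\mathrm T}(d(u)-d(v))\ge\|e(u)-e(v)\|^2. \tag{3}$$

**Proof.** Put $x=u-v$ and $y=e(u)-e(v)$. Firm nonexpansiveness of $P_\Omega$ gives $(x-y)^{\mathrm T}(y-Mx)\ge0$. Hence $x^{\mathrm T}(I+M^{\mathrm T})y\ge\|y\|^2+x^{\mathrm T}Mx\ge\|y\|^2$. □

Taking $v\in\Omega^*$ shows, as in [5], that the iterates are bounded and

$$\sum_{j\ge0}\tau_j\|e^j\|^2\le\frac{D^2}{2-\gamma},\qquad D=\operatorname{dist}(u^0,\Omega^*). \tag{4}$$

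We shall show that only a small part of this sum can lie near a given index. The proof compares iterates with weighted averages of iterates, an idea used for subgradient methods in [8, 13]. It ends with an iteration over nested windows, as in Widman's hole-filling argument [12].

**Theorem 2.** *Let $0<\gamma<2$, $L\ge0$, $K>12/(2-\gamma)$, and*

$$\theta=\frac{-\ln(\gamma/2+6/K)}{2\ln(2K^2\Lambda^2)}>0 .$$

*Then $\mathcal R_k(\gamma,L)\le Ck^{-\theta}$ for all $k\ge1$, where $C$ depends only on $\gamma$, $L$ and $K$.*

**Proof.** *Averages.* Fix $r\ge2$. For $j\ge i$ let

$$\pi_{ij}=\prod_{l=i}^{j-1}\frac r{r+\tau_l},\qquad \mu_{ij}=\pi_{ij}-\pi_{i,j+1}=\frac{\tau_j}{r}\,\pi_{i,j+1}.$$

The numbers $\mu_{ij}$, $j\ge i$, sum to one. For a bounded sequence $\varphi$ write $\mathbb E_i\varphi=\sum_{j\ge i}\mu_{ij}\varphi_j$. The definition and summation by parts give

$$\mathbb E_{i+1}\varphi=\mathbb E_i\varphi+\frac{\tau_i}r(\mathbb E_i\varphi-\varphi_i),\qquad 
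\sum_{j\ge i}\pi_{i,j+1}(\varphi_j-\varphi_{j+1})=\varphi_i-\mathbb E_i\varphi. \tag{5}$$

Put $\bar u^i=\mathbb E_iu$, $y^i=u^i-\bar u^i$, and

$$S_i=\mathbb E_i\|e\|^2,\qquad V_i=\mathbb E_i\|u-\bar u^i\|^2,\qquad C_i=\mathbb E_i\,(u-\bar u^i)^{\mathrm T}d .$$

The second identity in (5), with $\varphi_j=u^j$, gives $y^i=r\,\mathbb E_id$. With $\varphi_j=\|u^j-\bar u^i\|^2$, the step rule (1) yields $\varphi_j-\varphi_{j+1}=2\tau_j(u^j-\bar u^i)^{\mathrm T}d^j-\gamma\tau_j\|e^j\|^2$. Therefore

$$\|y^i\|^2-V_i=r(2C_i-\gamma S_i). \tag{6}$$

Averaging (3) over pairs of iterates with the weights $\mu_{ij}\mu_{il}$ gives

$$C_i\ge S_i-\|\mathbb E_ie\|^2\ge0 .$$

By (2), $\|\mathbb E_ie\|\le\|y^i\|/r$ and $\|y^i\|^2\le r^2\Lambda^2S_i$. Combining these facts with (6), we obtain

$$S_i\le(1+2/r)\,C_i+V_i/r^2,\qquad V_i\le2r^2\Lambda^2S_i. \tag{7}$$

Finally, the first identity in (5), together with (6), gives

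$$V_{i+1}\le\mathbb E_{i+1}\|u-\bar u^i\|^2=V_i+\tau_i(\gamma S_i-2C_i), \tag{8}$$

$$\tau_iS_i=\tau_i\|e^i\|^2+r(S_{i+1}-S_i). \tag{9}$$

*Windows.* Fix $k$ and put $t_i=\sum_{j<i}\tau_j$. For $T\ge4$ let $I(T)=\{i<k: t_k-t_i\le T\}$ and

$$\mathcal E(T)=\sum_{i\in I(T)}\tau_i\|e^i\|^2+\sum_{j\ge k}\pi_{k,j+1}\tau_j\|e^j\|^2,$$

where the weights are formed with $r=\sqrt{KT}$. The second sum is $rS_k$, and it increases with $r$. By (2) and (4),

$$\frac{\gamma}{2\Lambda^2}\|e^k\|^2\le\mathcal E(T)\le\frac{D^2}{2-\gamma}. \tag{10}$$

Let $U=K^2\Lambda^2T$, suppose that $2U\le t_k$, and put $X=\mathcal E(2U)$. All averages below use $r=\sqrt{KT}$. The symbol $o(1)$ refers to $T\to\infty$ and depends only on $K$.

By (9), $\sum_{i\in I(2U)}\tau_iS_i\le X$. The steps indexed by $I(2U)\setminus I(U)$ have total length at least $U-2$, so one of these indices, say $a$, satisfies $S_a\le X/(U-2)$. In the same way, some $b\in I(2T)\setminus I(T)$ satisfies $S_b\le X/(T-2)$. Note that $a<b$.

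By (7), $V_a\le(2/K+o(1))X$. Summing (8) gives

$$V_i+2\sum_{l=a}^{i-1}\tau_lC_l\le(\gamma+2/K+o(1))X\qquad(a\le i\le k).$$

Both terms on the left are nonnegative. Using (9) and then the first inequality in (7), we get

$$\mathcal E(T)\le\sum_{i=b}^{k-1}\tau_iS_i+rS_b\le\Big[\Big(\gamma+\frac2K\Big)\Big(\frac12+\frac2K\Big)+o(1)\Big]X .$$

Since $K>6$, the product in the bracket is less than $\gamma/2+6/K$. Put $Q=2K^2\Lambda^2$. We have found $T_0\ge4$, independent of $k$ and of the problem, such that

$$\mathcal E(T)\le Q^{-2\theta}\mathcal E(QT)\qquad\text{whenever }T\ge T_0,\ QT\le t_k .$$

Iteration and (10) give $\mathcal E(T_0)\le(QT_0/t_k)^{2\theta}D^2/(2-\gamma)$. This bound is trivial if $t_k<T_0$. Since $t_k\ge\gamma k/\Lambda^2$, the first inequality in (10) completes the proof. □

## 4. Slow convergence

As in performance estimation [11], we first construct a trajectory and then a problem that produces it. The following theorem supplies an LCP.

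**Theorem 3.** *Let $M$ be a skew-adjoint operator on a real Hilbert space, with $\|M\|\le L$, and let $\tau>0$. Given vectors $u_i$ and $e_i\ne0$, $0\le i\le k$, put*

$$p_i=u_i-e_i,\qquad \nu_i=e_i-Mu_i,\qquad G_{ij}=\langle\nu_i,p_j\rangle .$$

*Let $P$ be the orthogonal projector onto the span of the $p_j$. Suppose that*

(a) *$u_{i+1}=u_i-\tau(I-M)e_i$ and $\tau\|(I-M)e_i\|^2=\gamma\|e_i\|^2$ for $i<k$;*

(b) *$G_{ii}\ge\max\{0,G_{ij}\}$ for all $i,j$;*

(c) *there are $\Gamma_i>0$ such that $\|P\sum v_i\nu_i\|^2\le\sum\Gamma_iv_i^2\le\|\sum v_i\nu_i\|^2$ for all $v\in\mathbb R^{k+1}$.*

*Then there are a solvable LCP of dimension $4(k+1)$, with a skew-symmetric matrix of norm at most $L$, and a point $u^0$, for which $\operatorname{dist}(u^0,\Omega^*)\le\|u_0\|$ and the PC Algorithm gives $\|e(u^k)\|=\|e_k\|$.*

**Proof.** Compress $M$ to the span of the vectors $u_i,e_i,Mu_i,Me_i$, and add coordinates on which $M=0$. We may thus work in $\mathbb R^{4(k+1)}$.

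Let $\Gamma=\operatorname{diag}(\Gamma_i)$, and let $\Gamma^-$ and $\Gamma^+$ be the Gram matrices of the $P\nu_i$ and of the $\nu_i$. By (c), $\Gamma^-\preceq\Gamma\preceq\Gamma^+$. In $\operatorname{ran}P\oplus\mathbb R^{k+1}\oplus\mathbb R^{k+1}$ define

$$g_i=\big(P\nu_i,\ (\Gamma-\Gamma^-)^{1/2}\mathbf e_i,\ 0\big),\qquad w_i=\big(0,\ 0,\ (\Gamma^+-\Gamma)^{1/2}\mathbf e_i\big),$$

where $\mathbf e_i$ are the unit vectors. The families $(p_j,\ g_i+w_i)$ and $(p_j,\ \nu_i)$ have the same Gram matrix. After an isometric embedding we may therefore assume that $\nu_i=g_i+w_i$. The $g_i$ are nonzero and mutually orthogonal, and every $w_i$ is orthogonal to all $g_j$ and $p_j$.

Choose an orthonormal basis in three groups: the vectors $-g_j/\|g_j\|$, a basis of the span of the $w_j$, and the remaining vectors. Let $\Omega$ be the orthant of this basis. For a large number $H$, define $u^*$ and $z^*$ by their coordinates in the three groups:

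$$u^*=\big(G_{jj}/\|g_j\|;\ 0;\ H\big),\qquad z^*=(0;\ H;\ 0).$$

Put $q=z^*-Mu^*$. Then $u^*$ solves the LCP. At $u=u^*+u_i$ we have

$$u-(Mu+q)=(u^*+p_i)-(z^*-\nu_i).$$

In the first group, $u^*+p_i$ has the coordinates $(G_{jj}-G_{ji})/\|g_j\|\ge0$, which vanish for $j=i$. The only nonzero coordinate of $z^*-\nu_i$ in that group is the $i$-th, and it is positive. In the second group $u^*+p_i$ vanishes, and in the third $z^*-\nu_i$ vanishes.

For large $H$ the two vectors are thus nonnegative and complementary. The projection is $u^*+p_i$, and so $e(u^*+u_i)=e_i$. By (a), the algorithm started at $u^*+u_0$ generates $u^i=u^*+u_i$. □

The trajectory below consists of modes that rotate at increasing frequencies. While one mode decays, a faster mode grows in a part of the space where $M$ is large and the residual hardly registers it. The new mode then turns into a part where $M$ is moderate, and the process repeats. Each stage passes on a fraction close to $\gamma/2$ of the squared distance, and it is shorter than the preceding stage by a factor of order $L^2$. Two further blocks keep the step length constant and provide the slack needed in (b) and (c).

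**Theorem 4.** *Let $0<\gamma<2$ and $0<\delta\le1/10$. Put*

$$\beta=\frac\gamma2(1-8\delta),\qquad \kappa=\frac{\gamma\delta^6L^2}{25600},$$

*and suppose that $\beta\kappa\ge2$. There is $c=c(\gamma,\delta,L)>0$ with the following property. For every sufficiently large $k$, some solvable LCP of dimension $4(k+1)$, with a skew-symmetric matrix of norm at most $L$, has a starting point $u^0\notin\Omega^*$ for which*

$$\|e(u^k)\|\ge c\,k^{-\ln(1/\beta)/(2\ln\kappa)}\operatorname{dist}(u^0,\Omega^*).$$

**Proof.** Put $\tau=400/(\delta L^2)$, $A=\ln(1/\delta)$ and $B=4/\delta$. Then $\kappa>2$, $\tau<1$, $L>20$, and

$$\tau\kappa B^2=\gamma\delta^3/4. \tag{11}$$

A small number $\varepsilon>0$ will be fixed at the end. Until then, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\gamma,\delta,L$. For a sequence $x_i$ write $\nabla x_i=(x_i-x_{i+1})/\tau$.

*Step 1: time scales.* Let $N$ be the largest integer with $A\kappa^{N+1}\le\varepsilon^2k\tau$, and take $k$ so large that $N\ge1$. For $0\le m\le N+1$ put

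$$\omega_m^2=\kappa^m\frac A{k\tau}\sum_{l=1}^N\kappa^{-l},\qquad E_m=\beta^m\omega_m^2 .$$

Then $\varepsilon/\kappa\le\omega_{N+1}\le\varepsilon$ and $E_{m+1}=\beta\kappa E_m\ge2E_m$.

Define $T_0,\dots,T_{N+1}$ by $T_1=0$ and $T_{m+1}=T_m+A/\omega_m^2$. Then $T_{N+1}=k\tau$. At index $i$, mode $m$ has the slow time

$$s_m=s_m(i)=\omega_m^2(i\tau-T_m),\qquad\text{so that}\qquad s_m=A+s_{m+1}/\kappa .$$

We say that $i$ is in *phase* $\ell$, $1\le\ell\le N$, if $0\le s_\ell(i)\le A$. Every $i\in\{0,\dots,k\}$ is in some phase. The phases $\ell,\dots,N$ together contain $O(\omega_\ell^{-2})$ indices.

*Step 2: the profile.* Since $\int_\delta^A\exp(-s)\,ds>1-2\delta$, there is a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\delta]$ and equals $1$ on $[A,\infty)$, and such that $g=\chi^2$ satisfies

$$0\le\dot g(s)\le\exp(-s)/(1-2\delta).$$

(To make the square root smooth, take $g(s)=\exp(-1/(s-\delta))$ just to the right of $\delta$.) Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[\delta,\infty)$. Put

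$$Y(s)=\chi(A+s/\kappa)\,\exp\Big(-\frac12\int_{-\infty}^s\sin^2\vartheta\Big)\,(\cos\vartheta(s),\ \sin\vartheta(s)),$$

and $Z=(\dot Y_1,\ \dot Y_2+\tfrac12Y_2)$. All derivatives of $Y$ are bounded, and

$$\|Y\|\le1,\qquad Y_2(s)^2\ge\exp(-s)\ \ (s\ge\delta),\qquad Z(s)^{\mathrm T}Y(s)=\frac{\dot g(A+s/\kappa)}{2\kappa}. \tag{12}$$

Let $\mu$ be the probability measure on $[1,B]$ with density $2(B-\xi)/(B-1)^2$, and let $\Theta(\sigma)=\int\cos(\sigma\xi)\,d\mu(\xi)$. We have $\int_0^B(B-\xi)\cos(\sigma\xi)\,d\xi\ge0$, and the part over $[0,1]$ is at most $B$. This observation and an integration by parts give

$$\Theta(0)=1,\qquad \Theta\ge-\frac{2B}{(B-1)^2}\ge-\delta,\qquad |\Theta(\sigma)|\le C/|\sigma|. \tag{13}$$

*Step 3: the rotating blocks.* Mode $m$, $0\le m\le N+1$, consists of two blocks $\alpha=1,2$. Each is a copy of $L^2(\mu;\mathbb C^2)$, regarded as a real Hilbert space. Write $\iota=\sqrt{-1}$ and

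$$b=\omega_m\xi,\qquad h_1=\frac\tau2,\qquad h_2=\frac\tau2+\frac1{2\xi^2},\qquad \eta=(1/h_\alpha-1)^{1/2}.$$

On block $\alpha$ define $M(u',u'')=(\iota bu'-\eta u'',\ \eta u')$. This operator is skew-adjoint, and its norm is at most $\sqrt{2/\tau}+B\varepsilon\le L$ for small $\varepsilon$. Put

$$\zeta_i=\beta^{m/2}\exp(-\iota b\,i\tau),\qquad x_i=Y_\alpha(s_m(i))\,\zeta_i,\qquad z_i=h_\alpha x_i,$$

$$u=\big((1+\eta^2-\iota b)z-(1-\iota b)\nabla z,\ \ \eta\nabla z\big),\qquad e=\big(\nabla z-\nabla^2z,\ \ \eta\nabla z\big).$$

Substitution gives $\nabla u=(I-M)e$ and $p''=0$. The first component of $\nu$ is

$$\nu'=(\nabla-\iota b)x-\nabla^2z-b^2z+\iota b(1-\iota b)\nabla z .$$

With $\omega=\omega_m$, Taylor's formula gives

$$\nabla x=\big[\iota bY_\alpha+\tfrac\tau2b^2Y_\alpha-\omega^2\dot Y_\alpha+O(\omega^3)\big]\zeta,\qquad \nabla^2x=\big[-b^2Y_\alpha+O(\omega^3)\big]\zeta .$$

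The quantity $(h_\alpha-\tau/2)b^2$ equals $0$ for $\alpha=1$ and $\omega^2/2$ for $\alpha=2$. Hence

$$p'=[Y_\alpha+O(\omega)]\,\zeta,\qquad \nu'=-\omega^2[Z_\alpha+O(\omega)]\,\zeta, \tag{14}$$

$$|e|^2=E_m[h_\alpha\xi^2Y_\alpha^2+O(\omega)],\qquad |\nabla u|^2=E_m[\xi^2Y_\alpha^2+O(\omega)]. \tag{15}$$

Let $i$ be in phase $\ell$. For small $\varepsilon$, the modes $m\ge\ell+2$ vanish at $i$ and at the next four indices. Put

$$W_i=\sum_{m\le\ell}E_mY_2(s_m)^2 .$$

Let $f_i$ be the sum of $\gamma\|e_i\|^2-\tau\|\nabla u_i\|^2$ over all rotating blocks.

Since $A\le s_{\ell-1}\le2A$, (12) gives $W_i\ge\delta^2E_{\ell-1}\ge cE_\ell$. If $s_\ell\le\delta$, then $Y(s_{\ell+1})=0$. If $s_\ell>\delta$, then $W_i\ge\delta E_\ell$. In both cases

$$\sum_mE_m\|Y(s_m)\|^2\le2\kappa\delta^{-2}W_i .$$

It follows from (11) and (15) that, for small $\varepsilon$,

$$f_i\ge\frac\gamma2\big(1-\delta-O(\varepsilon)\big)W_i,\qquad cE_\ell\le f_i\le CE_\ell . \tag{16}$$

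Let $G^{\rm rot}_{ij}$ be the contribution of the rotating blocks to $G_{ij}$. By (14), mode $m$ contributes

$$-E_m\big[\Theta(\sigma)\,Z(s_m(i))^{\mathrm T}Y(s_m(j))+O(\omega_m)\big],\qquad \sigma=\omega_m\tau(i-j).$$

We have $|s_m(i)-s_m(j)|=\omega_m|\sigma|$. By the last bound in (13), we may therefore replace $Y(s_m(j))$ by $Y(s_m(i))$ at a cost $O(\omega_m)$ inside the bracket. By (12), only the mode $m=\ell+1$ then has a nonzero main term. Thus, uniformly in $j$,

$$G^{\rm rot}_{ij}=-\frac\beta2E_\ell\,\dot g(s_\ell)\,\Theta\big(\omega_{\ell+1}\tau(i-j)\big)+O(\varepsilon W_i).$$

The derivative $\dot g(s_\ell)$ vanishes unless $s_\ell\ge\delta$, so $E_\ell\dot g(s_\ell)\le W_i/(1-2\delta)$. Using (13), we obtain for $j\ne i$

$$G^{\rm rot}_{ii}-\max\{0,G^{\rm rot}_{ij}\}\ge-\Big[\frac{\beta(1+\delta)}{2(1-2\delta)}+O(\varepsilon)\Big]W_i . \tag{17}$$

*Step 4: the step length.* In a rotating block, $e_i$ and $\nabla u_i$ are $\omega_m\zeta_i$ times functions of $s_m(i)$ whose derivatives are bounded independently of $\omega_m$. So mode $m$ contributes to $f_i$ a term $E_m\Phi_m(s_m(i))$, where $\dot\Phi_m$ and $\ddot\Phi_m$ are uniformly bounded. In phase $\ell$ this gives

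$$f_{i+1}-f_i=O(\omega_\ell^2E_\ell),\qquad f_{i+2}-2f_{i+1}+f_i=O(\omega_\ell^4E_\ell).$$

Define $\psi_0=f_0/2$ and $\psi_{i+1}=f_i-\psi_i$. Then

$$(\psi_{i+2}-\tfrac12f_{i+2})-(\psi_i-\tfrac12f_i)=-\tfrac12(f_{i+2}-2f_{i+1}+f_i).$$

Sum these relations over the phases up to $\ell$. The total error is $O(\sum_{m\le\ell}\omega_m^2E_m)=O(\varepsilon^2E_\ell)$. By (16), both $\psi_i$ and $\psi_{i+1}$ equal $(\frac12+O(\varepsilon))f_i$, and in particular they are positive.

Now add two more blocks, $\alpha=1,2$. Put

$$L_1=\frac L{20},\qquad L_2=L,\qquad \lambda_\alpha=\frac1{\tau(1+L_\alpha^2)}\le\delta,\qquad a_i^2=\frac{\tau\psi_i}{2-\gamma\lambda_1-\gamma\lambda_2}.$$

Let $y_0,\dots,y_{k+1}$ be orthogonal vectors in $\mathbb R^{k+2}$ with $\|y_i\|=a_i$. Block $\alpha$ is $\mathbb R^{k+2}\times\mathbb R^{k+2}$, with

$$M(u',u'')=(-L_\alpha u'',\ L_\alpha u'),\qquad \phi^\alpha_i=\lambda_\alpha(y_i-y_{i+1}),\qquad u_i=(y_i,0),\qquad e_i=(\phi_i^\alpha,\ L_\alpha\phi_i^\alpha).$$

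Again $\nabla u=(I-M)e$, and in this block

$$\tau\|\nabla u_i\|^2-\gamma\|e_i\|^2=(1-\gamma\lambda_\alpha)(a_i^2+a_{i+1}^2)/\tau .$$

The two blocks together contribute $\psi_i+\psi_{i+1}=f_i$. Hence condition (a) holds exactly on the direct sum of all blocks.

*Step 5: condition* (b). In the new block $\alpha$,

$$p_i=(y_i-\phi_i^\alpha,\ -L_\alpha\phi_i^\alpha),\qquad \nu_i=(\phi_i^\alpha,\ -L_\alpha(y_i-\phi_i^\alpha)).$$

Its contribution to $G_{ij}$ is

$$G^\alpha_{ij}=\langle\phi_i^\alpha,\,y_j-\phi_j^\alpha\rangle+L_\alpha^2\langle y_i-\phi_i^\alpha,\,\phi_j^\alpha\rangle . \tag{18}$$

This vanishes for $|i-j|\ge2$. Writing $\lambda=\lambda_\alpha$, the remaining entries are

$$\begin{aligned}
G^\alpha_{ii}&=\big[(1-\lambda)a_i^2-\lambda a_{i+1}^2\big]/\tau,\\
G^\alpha_{i,i+1}&=\lambda\big(L_\alpha^2\lambda-1+\lambda\big)a_{i+1}^2\le\lambda a_{i+1}^2/\tau,\\
G^\alpha_{i,i-1}&=\lambda\big(\lambda-L_\alpha^2(1-\lambda)\big)a_i^2\le0 .
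\end{aligned}$$

We have $a_{i+1}=(1+O(\varepsilon))a_i$ and $a_i^2\ge(1-O(\varepsilon))\tau f_i/4$. By (16), for $j\neq i$,

$$\sum_{\alpha=1,2}\big(G^\alpha_{ii}-\max\{0,G^\alpha_{ij}\}\big)\ge\Big[\frac\gamma4(1-\delta)(1-3\delta)-O(\varepsilon)\Big]W_i .$$

Add (17), and use

$$(1-8\delta)(1+\delta)<1-6\delta\le(1-\delta)(1-2\delta)(1-3\delta).$$

For small $\varepsilon$ the sum is positive, which proves (b).

*Step 6: condition* (c). For $v\in\mathbb R^{k+1}$ write $\nu(v)=\sum v_i\nu_i$, and similarly for the other sequences. Put $\|v\|_a^2=\sum a_i^2v_i^2=\|y(v)\|^2$.

For small $\varepsilon$ we have $a_{i+1}\le2a_i$, so $\|\phi^\alpha(v)\|\le3\delta\|v\|_a\le\frac12\|v\|_a$. The block with $L_2=L$ therefore gives

$$\|\nu(v)\|\ge\tfrac12L\|v\|_a. \tag{19}$$

The block with $L_1$ gives, for $w\in\mathbb R^{k+1}$ and both values of $\alpha$,

$$\|w\|_a\le2\|p(w)\|,\qquad L_\alpha^2\|\phi^\alpha(w)\|\le(1+L_1^2)\|\phi^1(w)\|\le2L_1\|p(w)\| .$$

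By (18), the two blocks contribute at most $(6L_1+3)\|v\|_a\|p(w)\|$ to $|\langle\nu(v),p(w)\rangle|$.

In the rotating blocks $p''=0$, so only $\nu'$ matters. Mode $m$ is nonzero only on a set $J_m$ of $O(\omega_m^{-2})$ indices, and $a_i^2\ge cE_m$ on $J_m$. The density of $\mu$ is bounded and $\omega_m\tau B\le2\pi$. Parseval's identity therefore gives

$$\int\Big|\sum_{i\in J_m}v_iZ_\alpha(s_m(i))\exp(-\iota\omega_m\xi\,i\tau)\Big|^2d\mu(\xi)\le\frac C{\omega_m}\sum_{i\in J_m}v_i^2 .$$

Apply this to the main term of $\nu'$ in (14), and the Cauchy–Schwarz inequality to the remainder. The squared norm of $\nu'(v)$ in mode $m$ is at most

$$C\beta^m\big(\omega_m^3+\omega_m^6|J_m|\big)\sum_{i\in J_m}v_i^2\le C\omega_m\|v\|_a^2 .$$

The sum over $m$ is at most $C\varepsilon\|v\|_a^2\le\|v\|_a^2$ for small $\varepsilon$. Altogether,

$$\|P\nu(v)\|\le(6L_1+4)\|v\|_a\le\tfrac12L\|v\|_a .$$

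With (19), this proves (c) for $\Gamma_i=L^2a_i^2/4$.

*Step 7: conclusion.* Fix $\varepsilon$ small enough for Steps 3–6. The choice does not depend on $k$. At $i=0$ only the modes $0$ and $1$ are present, and $a_0^2=O(E_1)$, so $\|u_0\|\le C$. By (16), every $e_i$ is nonzero and

$$\gamma\|e_k\|^2\ge f_k\ge cE_N\ge c\,\varepsilon^2\kappa^{-3}\beta^N .$$

Since $N\le\ln k/\ln\kappa+O(1)$, the assertion follows from Theorem 3. □

The two bounds agree as $L\to\infty$.

**Theorem 5.** *Fix $\gamma\in(0,2)$. As $L\to\infty$, both the lower and the upper limit of $-\ln\mathcal R_k(\gamma,L)/\ln k$, for $k\to\infty$, are equal to*

$$\frac{\ln(2/\gamma)}{4\ln L}\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big).$$

*The same holds if the supremum defining $\mathcal R_k$ is restricted to LCPs with skew-symmetric matrices.*

**Proof.** Take $K=\ln L$ in Theorem 2 and $\delta=1/\ln L$ in Theorem 4. Both choices are admissible for large $L$. Each of the two exponents has the numerator $\ln(2/\gamma)+O(1/\ln L)$ and the denominator $4\ln L+O(\ln\ln L)$. □

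## 5. Extensions and conclusions

The loss in the exponent is caused by the long steps in (1). If $\tau_k\le2/\Lambda^2$, then (2) and (3) give

$$\|d^{k+1}\|^2-\|d^k\|^2\le\Big(1-\frac2{\tau_k\Lambda^2}\Big)\|d^{k+1}-d^k\|^2\le0 .$$

So, by (4), the last iterate has the rate $k^{-1/2}$ whenever $\gamma\Lambda^2\le2$.

For the modified scheme $u^{k+1}=u^k-\gamma(I+M)^{-1}e^k$ of [5], inequality (3) shows in the same way that $\|e^k\|$ is nonincreasing. With inequality (17) of [5], that scheme has the exponent $1/2$ for every $L$. When (1) is run for a fixed number of steps, one should return the iterate with the smallest residual.

The proof of Theorem 2 uses only (1)–(3) and the existence of a solution. It therefore also covers $e(u)=F(Au)$ and $d(u)=A^{\mathrm T}e(u)$, where $F$ is firmly nonexpansive and has a zero, and $A$ is a square matrix with singular values in $[1,\Lambda]$.

Theorem 4 is consistent with the linear convergence proved in [5] for each individual LCP, because our examples change with $k$. Its constants have not been optimized, and its hypothesis requires $L>10^5$. We have not determined the exponent for a fixed moderate $L$, or the best exponent when $M$ is symmetric. Our results also do not cover the variant of (1) in which each new iterate is projected onto $\Omega$.
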